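# On Limit Laws and Optimal Tests in Signal Detection with Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider detection of a Poisson number of signals in a multichannel system with Gaussian noise. The waveforms may have arbitrary nonnegative correlations. We assume that the energy of the mean signal is at most $\varepsilon\to0$ and that each signal has energy $O(\log(1/\varepsilon))$. We prove that every limit law of the centered Bayes statistic built for a *single* signal is infinitely divisible and has no negative jumps. This law determines the exact limiting power of the most powerful test against *many* signals, because the likelihood ratio converges to its stochastic exponential. The optimal power is approached by explicit tests whose cost is quadratic in the number of waveforms. The results extend to signals with random signs.

## 1. Introduction

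We observe a vector $Y\in\mathbb R^d$ and test
$$
\mathrm H_0\colon\ Y=\xi\qquad\text{against}\qquad \mathrm H_1\colon\ Y=S+\xi ,
$$
where $\xi$ is a standard Gaussian vector. The possible waveforms make up a finite set $\mathbb V\subset\mathbb R^d\setminus\{0\}$ with a known prior distribution $\pi$. An element of $\mathbb V$ specifies a channel together with an amplitude, so the energy of a signal may be random. The vector $S$ is independent of $\xi$. It is the sum of a Poisson number, with mean $k$, of independent draws from $\pi$. We put $\Lambda=k\pi$.

Let $\beta(\alpha)$ be the smallest probability of a miss among tests with false alarm probability at most $\alpha\in(0,1)$. Write $\ell_v(y)=\exp(v\cdot y-|v|^2/2)$. By the Neyman–Pearson lemma, $\beta(\alpha)$ is attained by rejecting for large values of
$$
L(y)=\mathbf E\,\ell_S(y)=e^{-k}\sum_{j\ge0}\frac1{j!}\int\prod_{i\le j}\ell_{v_i}(y)\prod_{i<i'\le j}e^{-v_i\cdot v_{i'}}\,d\Lambda(v_1)\cdots d\Lambda(v_j).\tag{1}
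$$
This is a sum over all configurations of signals, and for correlated channels it does not factorize.

When exactly one signal is present, the Bayes test uses the much simpler statistic $\int\ell_v\,d\pi$. We center and scale it as
$$
N(y)=\int(\ell_v(y)-1)\,d\Lambda(v).
$$

Our purpose is to find the possible limit laws of $N$, the limit of $\beta(\alpha)$, and a computable test that attains this limit. We consider a sequence of systems indexed by $n\to\infty$, with $d$, $\mathbb V$, $\pi$ and $k$ all depending on $n$. Throughout the paper we assume that, for some $\varepsilon=\varepsilon_n\to0$ and a constant $C_0\ge1$,
$$
u\cdot v\ge0\quad\text{for all }u,v\in\mathbb V,\tag{2}
$$
$$
|\mathbf ES|^2=\iint u\cdot v\,d\Lambda(u)\,d\Lambda(v)\le\varepsilon,\tag{3}
$$
$$
\max_{v\in\mathbb V}|v|^2\le C_0\log(1/\varepsilon).\tag{4}
$$

Condition (2) holds for orthogonal channels, nonnegative pulses, nonnegative design matrices, and indicators of any family of sets. For $n$ equiprobable orthogonal channels and energies of order $\log n$, conditions (3) and (4) hold in the whole sparse range $k\le n^{1/2-\eta}$, $\eta>0$. In general, (3) restricts only the *average* correlation. Individual correlations may be arbitrarily close to one, and no decay or block structure is assumed.

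For one signal and independent channels, stable limit laws of the Bayes statistic were found by Dobrushin [1] and by Burnashev and Begmatov [2]. Burnaev and Golubev [3] treated unequal prior probabilities and unknown energy, and showed how the limit law behaves when the channels are divided into groups. Their paper is our starting point: we ask what remains of this divisibility when the system has no independent groups. We use proper priors, so the infinite-mean law of [3] is not a special case of our results.

For many signals and independent channels, Ingster [4] found the detection boundary and the infinitely divisible limits of $\log L$ on it; see also [5, 6]. Detection boundaries or rates are known for noise with decaying correlations [7], weakly correlated designs [8], random designs [9], and equicorrelated noise [10]. Several of these works allow negative correlations, which (2) excludes. We know of no earlier description of the limiting power in the sparse range for an unstructured family of correlated channels.

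Section 2 concerns the Bayes test and Section 3 the most powerful test. Proofs are given in the Appendix.

## 2. Bayes test

The terms of $N$ may be strongly dependent. Nevertheless, its limit laws are those of sums of small independent terms.

**Theorem 1.** *Let (2)–(4) hold and let $N(\xi)$ converge in distribution to $\zeta$. Then there exist $\varkappa\ge0$, $\sigma\ge0$ and a measure $\nu$ on $(0,\infty)$ with $\int\min(x,x^2)\,d\nu<\infty$ such that*
$$
\log\mathbf Ee^{-s\zeta}=\varkappa s+\frac{\sigma^2s^2}2+\int(e^{-sx}-1+sx)\,d\nu(x),\qquad s\ge0.\tag{5}
$$

The triple $(\varkappa,\sigma,\nu)$ is determined by the law of $\zeta$, and $\varkappa=-\mathbf E\zeta$. If $N(\xi)$ is only tight, the theorem applies along subsequences.

The limit can be computed from the effect of one signal. Put
$$
x_v(y)=N(y+v)-N(y)=\int\ell_w(y)(e^{v\cdot w}-1)\,d\Lambda(w)>0,
$$
$$
\rho_n(dx)=\min(x,1)\int\mathbf P\{x_v(\xi)\in dx\}\,d\Lambda(v).
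$$

**Theorem 2.** *Let (2)–(4) hold. Then $N(\xi)$ converges in distribution to a variable $\zeta$ with mean zero if and only if $\rho_n$ converges weakly to a finite measure $\rho$ on $[0,\infty)$. In this case*
$$
\rho(dx)=\sigma^2\delta_0(dx)+x\min(x,1)\,\nu(dx).\tag{6}
$$
*Moreover, under $\mathrm H_1$ the statistic $N(Y)$ then converges in distribution to $\zeta+\sigma^2+\zeta_1$, where $\zeta_1$ is the sum of the points of an independent Poisson process with intensity $x\,\nu(dx)$.*

The last assertion gives the limiting power of the one-signal Bayes test against many signals.

**Example 1.** Suppose that $\iint(e^{v\cdot w}-1)\,d\Lambda\,d\Lambda\to\sigma^2>0$ and $\int\mathbf Ex_v^2(\xi)\,d\Lambda\to0$. Then $\rho=\sigma^2\delta_0$. The miss probability of the Bayes test tends to $\Phi(\Phi^{-1}(1-\alpha)-\sigma)$, where $\Phi$ is the standard normal distribution function. By Theorem 3 below, this is optimal.

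**Example 2.** Let the channels be the $n$ edges of an arbitrary simple $\Delta$-regular graph, with uniform $\pi$. The edge $ij$ has waveform $a(e_i+e_j)/\sqrt2$, where $a^2=2r\log n$ and $1/4<r<1$. Let $x_v^0=(k/n)(e^{a^2}-1)\ell_v$ be the term $w=v$ in $x_v$, and choose $k$ so that $k\mathbf P\{x_v^0>1\}=c>0$.

Put $\gamma=r^{-1/2}$. Mills' ratio gives $k=n^{(1-\sqrt r)^2+o(1)}$ and $k\mathbf P\{x_v^0>t\}\to ct^{1-\gamma}$, with the bound $ct^{1-\gamma-o(1)}$ for $t\le1$. Also,
$$
\int\mathbf E(x_v-x_v^0)\,d\Lambda\le2\Delta k^2n^{r-1}.
$$
Suppose that $\Delta\le n^\eta$ with $\eta<(1-\sqrt r)(3\sqrt r-1)$. Then this bound tends to zero and (2)–(4) hold. Hence $\zeta$ is $\gamma$-stable, with $\nu(dx)=c(\gamma-1)x^{-1-\gamma}dx$. This is the limit for independent channels ($\Delta=1$), although a channel may have polynomially many neighbors at correlation $1/2$.

## 3. Most powerful test

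Represent the variable in (5) as $-\varkappa+\sigma Z$ plus the compensated sum of the points $t_j$ of a Poisson process with intensity $\nu$. Here $Z$ is standard normal and independent of the process. The corresponding stochastic (Doléans-Dade) exponential is
$$
\mathcal E=e^{\zeta-\sigma^2/2}\prod_j(1+t_j)e^{-t_j}.
$$
It satisfies $\mathbf E\,\mathcal E=e^{-\varkappa}$ and
$$
\log\mathbf E\,\mathcal E^{-s}=\varkappa s+\frac{\sigma^2s(s+1)}2+\int\bigl((1+x)^{-s}-1+sx\bigr)\,d\nu(x),\qquad s\ge0.\tag{7}
$$

The next theorem is our main result.

**Theorem 3.** *Under the conditions of Theorem 1, $L(\xi)$ converges in distribution to $\mathcal E$. If $Q$ is the quantile function of $\mathcal E$, then for every $\alpha\in(0,1)$*
$$
\beta(\alpha)\to\beta^*(\alpha)=\int_0^{1-\alpha}Q(u)\,du .
$$

Thus the correlations, the prior probabilities and the energies affect the optimal power only through the null limit law of the one-signal Bayes statistic. In Example 2, for instance, the whole limiting power curve is that of independent channels.

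The series (1) need not be evaluated. Put
$$
X_v(y)=x_v(y-v)=\int\ell_w(y)(1-e^{-v\cdot w})\,d\Lambda(w),
$$
$$
\widetilde L(y)=\exp\biggl\{\int\ell_v(y)\,\frac{\log(1+X_v(y))}{X_v(y)}\,d\Lambda(v)-k\biggr\}.
$$
Given the Gram matrix and the numbers $v\cdot y$, computing $\widetilde L$ takes $O(|\mathbb V|^2)$ operations. An expression of the same form appears in [11] as a lower bound for the independence polynomial of a graph, with equality for disjoint unions of cliques.

**Theorem 4.** *Under the conditions of Theorem 1, $\widetilde L(\xi)/L(\xi)\to1$ in probability. Consider the test of size $\alpha$ that rejects for large $\widetilde L$.*

1. *If $\varkappa=0$, its miss probability tends to $\beta^*(\alpha)$.*
2. *For any $\varkappa$ and fixed $K>0$, the test that also rejects when $N>K$ has size at most $\alpha+C/K$ and miss probability at most $\beta^*(\alpha)+o(1)$. The constant $C$ does not depend on $K$ or $n$.*

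In [3] the sign of the signal is unknown. To cover this case, replace $S$ by $S-S'$, where $S'$ is an independent copy of $S$. Equivalently, there are $2k$ signals on average and each has a random sign. The Bayes statistic becomes $N^\pm(y)=N(y)+N(-y)$. Denote the likelihood ratio by $L^\pm$.

**Theorem 5.** *Under the conditions of Theorem 1, the variables $N^\pm(\xi)$ and $L^\pm(\xi)$ have the limit laws (5) and (7) with $(\varkappa,\sigma^2,\nu)$ replaced by $(2\varkappa,2\sigma^2,2\nu)$. Moreover, $\widetilde L(\xi)\widetilde L(-\xi)/L^\pm(\xi)\to1$ in probability.*

**Remark 1.** If $k\to\infty$ through integers, the statements about power also hold when exactly $k$ signals are present. One additional signal changes the law of $Y$ by at most $\mathbf EN_+(\xi)/k$ in total variation. The two alternatives are therefore within $\mathbf EN_+(\xi)/\sqrt k$ of each other, and $\mathbf EN_+=\mathbf EN_-$ is bounded by Lemma 1 below.

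**Remark 2.** Condition (4) cannot simply be dropped. Take a system as in Example 1, and form a new one whose intensity is the law of $S$, discarding a vanishing mass to make its support finite. Conditions (2) and (3) still hold.

The new Bayes statistic is $L-1$, up to a negligible error. Its limit has mean zero and finite variance, so the corresponding $\mathcal E$ would have a finite second moment. However, up to a negligible error, the new likelihood ratio is at least $e^{-1}L_j/j!$ for every $j$, where $L_j$ corresponds to the intensity $j\Lambda$. The limit of $L_j$ has second moment $e^{j^2\sigma^2}$. Hence every limit of the new likelihood ratio has an infinite second moment.

We do not know whether (2) can be removed beyond the case of Theorem 5.

## Appendix

Functions written without an argument inside $\mathbf E$ or $\mathbf P$ are evaluated at $\xi$. Constants $C$ do not depend on $n$, and $n$ is large. We repeatedly use
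$$
\ell_u(y+v)=e^{u\cdot v}\ell_u(y),\qquad \ell_{u+v}=e^{-u\cdot v}\ell_u\ell_v,\qquad \mathbf E[\ell_vf]=\mathbf Ef(\xi+v),
$$
and the consequence
$$
\mathbf E[Nf]=\int\mathbf E[f(\xi+v)-f(\xi)]\,d\Lambda(v).\tag{8}
$$
If the increment $x_v$ were independent of $N$, then (8) would be the classical size-bias equation for infinitely divisible laws [12]. The main work is to prove that this independence holds asymptotically.

Call a function *increasing* if it is a coordinatewise nondecreasing function of $(\ell_v(y))_{v\in\mathbb V}$. We need four known results.

* **Association** (Pitt [13]). A Gaussian vector with nonnegative covariances is associated. By (2), $\operatorname{Cov}(f,g)\ge0$ for increasing $f,g$.
* **Kahane's inequality** [14]. Let $(G_i)$ be a centered Gaussian family, let $c_i\ge0$ be summable, and let $f$ be concave and nondecreasing. Then $\mathbf Ef(\sum c_ie^{G_i-\mathbf EG_i^2/2})$ does not increase when all covariances increase.
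* **Ehrhard's inequality** [15]. For convex $f$, the function $t\mapsto\Phi^{-1}(\mathbf P\{f\le t\})$ is concave.
* **Gaussian isoperimetry** [16]. The $r$-neighborhood of a set of Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+r)$.

Put
$$
D=\log(1/\varepsilon),\qquad A=C_0D,\qquad\tau=D/4,\qquad b=\tau/\sqrt A=\sqrt{D/(16C_0)} .
$$
Say that $w$ is *near* $v$ if $v\cdot w>\tau$. Split the integrals defining $x_v$ and $X_v$ into near and far parts. Since $e^t-1\le te^\tau$ on $[0,\tau]$, condition (3) gives
$$
\max_v\mathbf Ex_v^{\rm far}\le\sqrt A\,\varepsilon^{1/4}\to0,\qquad\int\mathbf Ex_v^{\rm far}\,d\Lambda\le\varepsilon^{3/4}.\tag{9}
$$

For $\theta\in[0,1]$ let $L_\theta$ be the likelihood ratio for the intensity $\theta\Lambda$. The series (1) and condition (2) show that $L_\theta\le e^{\theta N}$. Termwise differentiation in $\ell_v$ shows that both $\log L_\theta$ and $\theta N-\log L_\theta$ are increasing.

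Let $\mathbf E_y$ denote posterior expectation over the summands of $S$, given $Y=y$, at intensity $\theta\Lambda$. Mecke's formula for Poisson processes gives
$$
\mathbf E_y\sum_{w\text{ in }S}f(w,S-w)=\theta\int\ell_w(y)\,\mathbf E_y[e^{-w\cdot S}f(w,S)]\,d\Lambda(w).\tag{10}
$$
Define
$$
p(v;y)=\mathbf E_ye^{-v\cdot S}=L_\theta(y-v)/L_\theta(y).
$$
Mark each summand $w$ independently with probability $1-e^{-v\cdot w}$. Then $p(v;y)$ is the probability of no marks. By (10), the mean number of marks is at most $X_v(y)$. Hence
$$
0\le1-p(v;y)\le\min(X_v(y),1).\tag{11}
$$
Finally, $\partial_\theta L_\theta(y)=\int[\ell_v(y)L_\theta(y-v)-L_\theta(y)]\,d\Lambda(v)$, so that
$$
\partial_\theta\log L_\theta(y)=N(y)-W_\theta(y)=\mathbf E_yN(y-S),\qquad W_\theta(y)=\int\ell_v(y)(1-p(v;y))\,d\Lambda(v).\tag{12}
$$

The first lemma is a standard consequence of Ehrhard's inequality; see [17].

**Lemma 1.** *If a family of convex functions $f$ has $f(\xi)$ tight, then $\mathbf Ee^{-sf}$ is bounded over the family for each $s>0$.*

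**Proof.** Choose $t_0$ so that $\mathbf P\{f\le-t_0\}\le\Phi(-1)$ and $\mathbf P\{f\le t_0\}\ge\Phi(1)$ throughout the family. Concavity gives $\mathbf P\{f\le-t\}\le\Phi(-t/t_0)$ for $t\ge t_0$. $\square$

In Lemmas 2–6 we assume that $N(\xi)$ is tight. Put
$$
V(y)=\int\ell_v(y)\min(X_v(y),1)\,d\Lambda(v),\qquad q_v=\mathbf E\min(x_v,1),\qquad z_v=\sqrt{2\log(1/q_v)} .
$$
Then
$$
\mathbf E[Vf]=\int\mathbf E[\min(x_v,1)f(\xi+v)]\,d\Lambda(v).\tag{13}
$$

**Lemma 2.** *We have $\mathbf EV=\int q_v\,d\Lambda\le C$, and $\mathbf EL_\theta^{-s}\le C(s)$ for $s>0$ and $\theta\in[0,1]$. If $N(\xi)$ is uniformly integrable, so is $V(\xi)$.*

**Proof.** Let $h(\theta)=-\mathbf E\log L_\theta$. Draw $y$ from the null law and then $S$ from the posterior. This pair has density $1/L_\theta(y)$ with respect to the law of $(\xi+S,S)$, so its relative entropy is $h(\theta)$. By (12) and the Donsker–Varadhan inequality,
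$$
h'(\theta)\le h(\theta)+\log\mathbf Ee^{-N}.
$$
Lemma 1 and Gronwall's inequality give $h\le C$. Since $\mathbf EL_\theta=1$, the convex functions $\log L_\theta$ are tight. Lemma 1 then bounds $\mathbf EL_\theta^{-s}$.

Call a summand $w$ of $S$ *isolated* if $w\cdot(S-w)\le2$. If $j$ isolated summands are near a given $v$, then by (2) and the Cauchy–Schwarz inequality
$$
j^2\tau^2\le A(jA+2j^2).
$$
Thus $j\le J=32C_0^2$. The presence of a summand near $v$ forces $e^{-v\cdot S}\le1/2$. Therefore, by (10),
$$
1-p(v;y)\ge\frac1{2J}\,\mathbf E_y\#\{\text{isolated summands near }v\}\ge\frac\theta{2J}\int_{w\text{ near }v}\ell_w(y)\,(p(w;y)-e^{-2})_+\,d\Lambda(w).
$$
Multiply by $\ell_v(y)$ and integrate in $v$. Since $1/2-e^{-2}>1/3$, this yields
$$
\int_{p(w;y)\ge1/2}\ell_wX_w^{\rm near}\,d\Lambda\le6JW_\theta/\theta .
$$
Also $\int_{p(w;y)<1/2}\ell_w\,d\Lambda\le2W_\theta$. Consequently
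$$
\theta\int\ell_w\min(X_w^{\rm near},1)\,d\Lambda\le8JW_\theta .
$$
Integrating over $\theta\in[0,1]$ and using (12), we obtain
$$
V\le16J(N-\log L)+\int\ell_wX_w^{\rm far}\,d\Lambda .
$$
The last term tends to zero in mean by (9). The assertions about $V$ follow. $\square$

**Lemma 3.** *For $B\ge1$,*
$$
\mathbf E[x_v;\,x_v<B]\le Bq_v(1+z_v)/b+\mathbf Ex_v^{\rm far}.\tag{14}
$$
*If $z_v\ge4$, then also*
$$
\mathbf P\{x_v\ge B\}\le q_vB^{-z_v/(2\sqrt A)}.\tag{15}
$$

**Proof.** Let $t=v\cdot\xi/|v|$ and fix the orthogonal component of $\xi$. Then $\partial_tx_v^{\rm near}\ge b\,x_v^{\rm near}$. Gaussian integration by parts gives
$$
b\,\mathbf E[x_v^{\rm near};\,x_v^{\rm near}<B]\le\mathbf E[t\min(x_v^{\rm near},B)]\le Bz_vq_v+B\,\mathbf E(t-z_v)_+ .
$$
Since $\mathbf E(t-z_v)_+\le e^{-z_v^2/2}=q_v$, this proves (14).

Write $q_v=\Phi(-z)$. For $z_v\ge4$ we have $z\ge z_v/2$. The function $\log x_v$ is $\sqrt A$-Lipschitz, and $\mathbf P\{x_v<1\}\ge\Phi(z)$. By isoperimetry with $r=(\log B)/\sqrt A$,
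$$
\mathbf P\{x_v\ge B\}\le\Phi(-z-r)\le e^{-zr}q_v.\qquad\square
$$

Since $q_v(1+z_v)\le2$, it follows from (9) and (14) that, for fixed $B$,
$$
\max_v\mathbf E[x_v;\,x_v<B]\to0.\tag{16}
$$

The next lemma is the central estimate. It says that a signal is rarely confused with two mutually far signals at once. Kahane's inequality plays the role that the van den Berg–Kesten inequality plays in percolation. Put
$$
x_w^{(2)}=\iint\ell_{u+v}\,(e^{u\cdot w}-1)(e^{v\cdot w}-1)\,d\Lambda(u)\,d\Lambda(v)\le x_w^2,
$$
$$
R(K)=\mathbf E\Bigl[\iiint\ell_w\,\ell_{u+v}\,(1-e^{-u\cdot w})(1-e^{-v\cdot w})\,d\Lambda^3;\ N\le K\Bigr].
$$
Shifting $\xi$ by $w$, by $v$ and by $u+v$ gives three forms of this quantity:
$$
R(K)=\int\mathbf E[x_w^{(2)};\,N(\xi+w)\le K]\,d\Lambda(w),\tag{17}
$$
$$
R(K)=\iint\mathbf E[\ell_w(e^{v\cdot w}-1)X_w;\,N(\xi+v)\le K]\,d\Lambda(w)\,d\Lambda(v),\tag{18}
$$
$$
R(K)=\iint\mathbf E[x_v(\xi+u)-x_v(\xi);\,N(\xi+u+v)\le K]\,d\Lambda(u)\,d\Lambda(v).\tag{19}
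$$

**Lemma 4.** *$R(K)\to0$ for every fixed $K$.*

**Proof.** We use (17). Fix $M,B\ge1$ and $\delta>0$.

On the event $\{x_w\ge M,\ N+x_w\le K\}$ we have
$$
x_w^{(2)}\le\min(x_w,1)\cdot(K-N)^2\mathbf 1\{N\le K-M\}.
$$
The first factor is increasing and the second is decreasing. By association and Lemma 2, this event contributes at most $C\,\mathbf E[(K-N)^2;\,N\le K-M]$. By Lemma 1, this tends to zero as $M\to\infty$, uniformly in $n$.

It remains to treat the event $\{x_w<M\}$. For $z_w\le\delta\sqrt D$, use $x_w^{(2)}\le Mx_w$ and (14). These $w$ contribute at most $CM^2\delta+o(1)$.

For $z_w>\delta\sqrt D$, let $\xi'$ be an independent copy of $\xi$. By (2), the Gaussian family $(u+v)\cdot\xi$, indexed by pairs $(u,v)$, has covariances at least those of $u\cdot\xi+v\cdot\xi'$. Kahane's inequality gives
$$
\mathbf E[x_w^{(2)};\,x_w<M]\le\mathbf E\min(x_w^{(2)},M^2)\le\mathbf E\min\bigl(x_w(\xi)x_w(\xi'),M^2\bigr).
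$$
The right side is at most
$$
2M^2\,\mathbf P\{x_w\ge B\}+\bigl(\mathbf E[x_w;\,x_w<B]\bigr)^2 .
$$
Apply (15) to the first term. In the second, bound one factor by $Bq_w$ and the other by (16). These $w$ contribute at most $CM^2B^{-\delta/(2\sqrt{C_0})}+o(1)$.

Let $n\to\infty$, $B\to\infty$, $\delta\to0$ and $M\to\infty$, in this order. $\square$

**Lemma 5.** *For every $\theta\in[0,1]$,*
$$
\int\mathbf E\Bigl[\Bigl|p(v;\xi+v)-\frac1{1+\theta x_v}\Bigr|;\ N(\xi+v)\le K\Bigr]d\Lambda(v)\le2R(K).
$$

**Proof.** Use the marking introduced before (11), at $y=\xi+v$, and write $p=p(v;y)$. By (10), the probability of exactly one mark is
$$
\theta\int\ell_w(y)(1-e^{-v\cdot w})\,\frac{L_\theta(y-v-w)}{L_\theta(y)}\,d\Lambda(w)=p\,\theta\,(x_v-r_v),
$$
where
$$
r_v=\int\ell_w(\xi)(e^{v\cdot w}-1)(1-p(w;\xi))\,d\Lambda(w)\ge0 .
$$
Applying (10) twice bounds the mean number of marked pairs by $x_v^{(2)}(\xi)$. The probabilities of zero, one and at least two marks add up to one, so
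$$
|p\,(1+\theta x_v)-1|\le x_v^{(2)}+r_v .
$$
Now use (17) for the first term, and (11) and (18) for the second. $\square$

We can now prove the asymptotic independence. The passage from one covariance to all Lipschitz functions follows Newman [18].

**Lemma 6.** *Let $N(\xi)$ be uniformly integrable. Let $g$ be a fixed bounded nondecreasing Lipschitz function on $[0,\infty)$ with $g(0)=0$, and put $G=\int g(x_v)\,d\Lambda(v)$. Suppose that $F$ and $CN-F$ are increasing and that $e^{-F(\xi)}$ is uniformly integrable. Then $\operatorname{Cov}(G,e^{-F})\to0$.*

**Proof.** We have $g(x)\le C\min(x,1)$, so $\mathbf EG\le C$. Put
$$
f_v(y)=g(x_v(y))\,\mathbf 1\{N(y+v)\le M\}.
$$
Adding $u\in\mathbb V$ to the argument increases both $N$ and $x_v$. Hence
$$
f_v(\xi+u)-f_v(\xi)\le C\,(x_v(\xi+u)-x_v(\xi))\,\mathbf 1\{N(\xi+u+v)\le M\}.
$$
By (8) and (19), $\int\mathbf E[Nf_v]\,d\Lambda\le CR(M)$.

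Let $N^K=\min(N,K)$ with $K>0$. Since $\mathbf EN^K=-\mathbf E(N-K)_+$, formula (13) gives
$$
\operatorname{Cov}(G,N^K)\le CR(M)+CK\,\mathbf E[V;\,N>M]+C\,\mathbf E(N-K)_+ .
$$
Let $n\to\infty$ and then $M\to\infty$. By Lemmas 2 and 4,
$$
\limsup_n\operatorname{Cov}(G,N^K)\le C\sup_n\mathbf E(N-K)_+ .
$$
The right side tends to zero as $K\to\infty$. By association, the covariance is nonnegative and nondecreasing in $K$. Therefore $\operatorname{Cov}(G,N^K)\to0$ for every $K$.

Now put $\psi=\min(e^{-F},B)\min(1,(K-N)_+)$. When the coordinates $\ell_v$ increase, $\psi$ changes by at most $C(B)$ times the increment of $N^K$. If $N$ stays below $K$, this follows from the assumption on $F$. Otherwise the new value of $\psi$ is zero and the old one is at most $B(K-N)_+$. So both functions $C(B)N^K\pm\psi$ are increasing, and
$$
|\operatorname{Cov}(G,\psi)|\le C(B)\operatorname{Cov}(G,N^K)\to0 .
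$$

Finally, $0\le e^{-F}-\psi\le(e^{-F}-B)_++B\,\mathbf 1\{N>K-1\}$. Association and (13) give
$$
|\operatorname{Cov}(G,e^{-F}-\psi)|\le C\,\mathbf E(e^{-F}-B)_++CB\,\mathbf E[1+V;\,N>K-1].
$$
Let $K\to\infty$ and then $B\to\infty$. $\square$

We also need a test for uniform integrability. Taking $f=\min(1,(N-t)_+/t)$ in (8) gives, for $t>0$ and $B\ge1$,
$$
\mathbf E[N;\,N>2t]\le\frac Bt\int q_v\,d\Lambda+\int\mathbf P\{x_v\ge B\}\,d\Lambda .
$$
Together with $\mathbf EN=0$ and Lemma 1, this shows:
$$
\text{if the measures }\rho_n\text{ are bounded and tight, then }N(\xi)\text{ is uniformly integrable.}\tag{20}
$$

**Proof of Theorems 1 and 3.** The law of $\zeta$ determines its triple, so we may pass to subsequences freely.

*Step 1: $N(\xi)$ is uniformly integrable.* If $x_v\ge B\ge1$, then $N(\xi+v)\ge B/2$ or $N(\xi)\le-B/2$. By (13) and association,
$$
\rho_n[B,\infty)\le\mathbf E[V;\,N\ge B/2]+C\,\mathbf P\{N\le-B/2\}.
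$$
Thus the measures $\rho_n$ are bounded and tight. Pass to a weak limit $\rho$ and define $\sigma$ and $\nu$ by (6).

Let $G_s=\int(1-e^{-sx_v})\,d\Lambda$. Then
$$
\mathbf EG_s\to\Psi(s)=\sigma^2s+\int(1-e^{-sx})\,x\,d\nu(x).
$$
By (8) and Lemma 6 with $F=sN$,
$$
\partial_s\log\mathbf Ee^{-sN}=\frac{\mathbf E[G_se^{-sN}]}{\mathbf Ee^{-sN}}\to\Psi(s).
$$
Here the denominator is at least one, and the ratio lies in $[0,\mathbf EG_s]$ by association. Integration in $s$ gives (5) with $\varkappa=0$.

For the likelihood ratio, the formula for $\partial_\theta L_\theta$ and a shift of $\xi$ give
$$
\partial_\theta\mathbf EL_\theta^{-s}=s\int\mathbf E\bigl[L_\theta^{-s}\bigl(1-p(v;\xi+v)^{1+s}\bigr)\bigr]\,d\Lambda(v).
$$
Replace $p(v;\xi+v)$ by $(1+\theta x_v)^{-1}$. Both numbers lie in $[1-\min(x_v,1),1]$ by (11). By Lemma 5, formula (13) and association, the error is at most
$$
C(s)\bigl\{BR(K)+B\,\mathbf E[V;\,N>K]+\mathbf E(L_\theta^{-s}-B)_+\bigr\}
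$$
for all $B,K>0$. It therefore tends to zero by Lemmas 2 and 4.

Apply Lemma 6 with $F=s\log L_\theta$ and $g(x)=1-(1+\theta x)^{-1-s}$. We obtain
$$
\partial_\theta\log\mathbf EL_\theta^{-s}\to s(1+s)\theta\sigma^2+s\int\bigl(1-(1+\theta x)^{-1-s}\bigr)\,x\,d\nu(x).
$$
These derivatives are uniformly bounded, by (11) and association. Integrating over $\theta\in[0,1]$ gives the right side of (7) with $\varkappa=0$. By Lemma 2 and its proof, $\log L(\xi)$ is tight and $L^{-s}(\xi)$ is uniformly integrable. Uniqueness of Laplace transforms yields $L(\xi)\to\mathcal E$ in distribution.

*Step 2: the general case.* Let $\mu_n$ be the image of $q_v\,d\Lambda(v)$ under $v\mapsto z_v/\sqrt D$. Along a subsequence, $\mu_n\to\mu$ weakly on $[0,\infty]$. Choose $\delta_n\to0$ so slowly that $\mu_n[0,\delta_n]\to\mu\{0\}$.

Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda''$ is the restriction to $\{z_v\le\delta_n\sqrt D\}$. Use primes for the statistics of these two systems. Both systems satisfy (2)–(4) with the same $\varepsilon$.

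By (15), for each $\delta>0$,
$$
\limsup_n\int\mathbf P\{x_v\ge B\}\,d\Lambda'\le\mu(0,\delta]+CB^{-\delta/(2\sqrt{C_0})}.
$$
Since $x_v'\le x_v$, criterion (20) shows that $N'(\xi)$ is uniformly integrable. So Step 1 applies to $\Lambda'$, and $N''=N-N'$ is tight.

Put $U=\int\ell_v\min(X_v,1)\,d\Lambda''$, where $X_v$ refers to the full system. A shift and association give
$$
\mathbf E[U;\,N\le K]\le\int\mathbf E[x_v;\,x_v<B]\,d\Lambda''+C\,\mathbf P\{N\le K-B\}.
$$
The integral tends to zero by (9) and (14). Letting $B\to\infty$ and then $K\to\infty$ shows that $U(\xi)\to0$ in probability.

Now differentiate as in (12) along the intensities $\Lambda'+\theta\Lambda''$ and $\theta\Lambda''$. Both are at most $\Lambda$, so (11) applies and gives
$$
|\log L-\log L'-N''|\le U,\qquad|\log L''_\theta-\theta N''|\le U.\tag{21}
$$

Let $\zeta''$ be a subsequential limit of $N''(\xi)$. A Poisson sum with intensity $\Lambda''$ is the sum of two independent ones with intensity $\Lambda''/2$. Giving these independent noises, as in Lemma 4, we get from Kahane's inequality
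$$
\mathbf E\sqrt{L''_1}\le\Bigl(\mathbf E\sqrt{L''_{1/2}}\Bigr)^2 .
$$
The square roots have second moment one, so they are uniformly integrable. By (21),
$$
\mathbf Ee^{\zeta''/2}\le\bigl(\mathbf Ee^{\zeta''/4}\bigr)^2 .
$$
Hence $\zeta''$ is a constant, say $-\varkappa$. Since $\mathbf EL_1''=1$, Fatou's lemma gives $\varkappa\ge0$. Step 1 and (21) now yield (5) and the convergence of $L(\xi)$ to $\mathcal E$.

Finally, $\beta(\alpha)$ is the integral over $(0,1-\alpha)$ of the quantile function of $L(\xi)$. On this interval the quantile function is at most $1/\alpha$, and it converges to $Q$ almost everywhere. $\square$

**Proof of Theorem 2.** Suppose that $N(\xi)\to\zeta$ with $\mathbf E\zeta=0$. The negative parts are uniformly integrable by Lemma 1, so $\mathbf EN_+\to\mathbf E\zeta_+$. Hence $N(\xi)$ is uniformly integrable. By Step 1, the sequence $\rho_n$ is bounded and tight, and all its limit points equal (6).

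Conversely, suppose that $\rho_n\to\rho$. By (20), $N(\xi)$ is uniformly integrable, and Step 1 identifies every limit point of its law.

For the last assertion, take $s\ge1$ and $F=sN-\log L_\theta$. Both $F$ and $sN-F$ are increasing, and $e^{-F}\le1+e^{-sN}$. By Lemma 6,
$$
\partial_\theta\mathbf E[L_\theta e^{-sN}]=-\mathbf E[G_sL_\theta e^{-sN}]=-\Psi(s)\,\mathbf E[L_\theta e^{-sN}]+o(1),
$$
with errors bounded uniformly in $\theta$. Therefore
$$
\mathbf Ee^{-sN(\xi+S)}\to e^{-\Psi(s)}\,\mathbf Ee^{-s\zeta},\qquad s\ge1 .
$$
This is the Laplace transform of $\zeta+\sigma^2+\zeta_1$. Since $\mathbf E\,\mathcal E=1$, the variables $L(\xi)$ are uniformly integrable. Thus $N(\xi+S)$ is tight, and the convergence follows. $\square$

**Proof of Theorem 4.** By (12),
$$
\log L(y)-\log\widetilde L(y)=\int_0^1\!\!\int\ell_v(y)\Bigl(p(v;y)-\frac1{1+\theta X_v(y)}\Bigr)d\Lambda(v)\,d\theta .
$$
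Lemmas 4 and 5 give
$$
\mathbf E[\,|\log L-\log\widetilde L|;\,N\le K]\le2R(K)\to0 .
$$
Since $N(\xi)$ is tight, the first assertion follows.

Let $\varphi$ be the test of size $\alpha$ based on $\widetilde L$, randomized if necessary. Its critical values are bounded. As at the end of the proof of Theorem 3, $\mathbf E[\widetilde L(1-\varphi)]\to\beta^*(\alpha)$. The miss probability is $\mathbf E[L(1-\varphi)]$, and $L-\widetilde L\to0$ in probability.

If $\varkappa=0$, then $L(\xi)$ is uniformly integrable, which proves assertion 1. In general, $L\le e^K$ on $\{N\le K\}$ and $\mathbf P\{N>K\}\le\mathbf EN_+/K\le C/K$, which proves assertion 2. $\square$

**Proof of Theorem 5.** By (2),
$$
L^\pm(y)=\mathbf E\bigl[\ell_S(y)\ell_{S'}(-y)e^{S\cdot S'}\bigr]\ge L(y)L(-y).
$$
By (3),
$$
\mathbf E[L^\pm(\xi)-L(\xi)L(-\xi)]=\mathbf E(1-e^{-S\cdot S'})\le\varepsilon .
$$
It remains to prove that the statistics at $\xi$ and at $-\xi$ are asymptotically independent.

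Let each of $\psi_1,\psi_2$ be a bounded 1-Lipschitz function of $N$ or of $\log L$. The functions $N\pm\psi_i$ are increasing. By association, the covariance of $(N\pm\psi_1)(\xi)$ and $(N\pm\psi_2)(-\xi)$ is nonpositive for all choices of signs. Adding these inequalities in pairs gives
$$
|\operatorname{Cov}(\psi_1(\xi),\psi_2(-\xi))|\le-\operatorname{Cov}(N(\xi),N(-\xi))=\iint(1-e^{-v\cdot w})\,d\Lambda\,d\Lambda\le\varepsilon .
$$
Theorems 1, 3 and 4 complete the proof. $\square$

## References

1. Dobrushin, R.L., A statistical problem arising in the theory of detection of signals in the presence of noise in a multi-channel system and leading to stable distribution laws, *Theory Probab. Appl.*, 1958, vol. 3.
2. Burnashev, M.V. and Begmatov, I.A., On a problem of signal detection leading to stable distributions, *Theory Probab. Appl.*, 1990, vol. 35.
3. Burnaev, E.V. and Golubev, G.K., On one problem in multichannel signal detection, *Probl. Inf. Transm.*, 2017, vol. 53, no. 4; arXiv:1712.06335.
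4. Ingster, Yu.I., Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.*, 1997, vol. 6.
5. Donoho, D. and Jin, J., Higher criticism for detecting sparse heterogeneous mixtures, *Ann. Statist.*, 2004, vol. 32.
6. Ditzhaus, M. and Janssen, A., Detectability of nonparametric signals: higher criticism versus likelihood ratio, *Electron. J. Stat.*, 2018, vol. 12.
7. Hall, P. and Jin, J., Innovated higher criticism for detecting sparse signals in correlated noise, *Ann. Statist.*, 2010, vol. 38.
8. Arias-Castro, E., Candès, E.J., and Plan, Y., Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism, *Ann. Statist.*, 2011, vol. 39.
9. Ingster, Yu.I., Tsybakov, A.B., and Verzelen, N., Detection boundary in sparse regression, *Electron. J. Stat.*, 2010, vol. 4.
10. Kotekal, S. and Gao, C., Minimax rates for sparse signal detection under correlation, arXiv:2110.12966.
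11. Sah, A., Sawhney, M., Stoner, D., and Zhao, Y., The number of independent sets in an irregular graph, *J. Combin. Theory Ser. B*, 2019, vol. 138.
12. Arratia, R., Goldstein, L., and Kochman, F., Size bias for one and all, *Probab. Surv.*, 2019, vol. 16.
13. Pitt, L.D., Positively correlated normal variables are associated, *Ann. Probab.*, 1982, vol. 10.
14. Kahane, J.-P., Sur le chaos multiplicatif, *Ann. Sci. Math. Québec*, 1985, vol. 9.
15. Ehrhard, A., Symétrisation dans l'espace de Gauss, *Math. Scand.*, 1983, vol. 53.
16. Borell, C., The Brunn–Minkowski inequality in Gauss space, *Invent. Math.*, 1975, vol. 30.
17. Paouris, G. and Valettas, P., A Gaussian small deviation inequality for convex functions, *Ann. Probab.*, 2018, vol. 46.
18. Newman, C.M., Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, 1980, vol. 74.
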